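# From γ⁻² to γ⁻¹: Tight Complexity of Large Interpolating Quasar-convex Sums with Nearly Star-shaped Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ losses that are $L$-smooth, share a minimizer $x^*$ within distance $R$ of the start, and have a $\gamma$-quasar-convex average. SGD reaches accuracy $\epsilon$ with $O(Q/\gamma^2)$ gradients, where $Q=LR^2/\epsilon$. Fu, Xu and Wilson (2023) state a bound of $\widetilde O(n+Q/\gamma)$. We prove that no algorithm has this guarantee in general, and we identify what is needed to save the factor $\gamma$.

Let $\theta$ measure how far the losses are from being monotone along rays from $x^*$, and put $\bar\theta=\gamma+\min\{\theta,1\}$. A method that evaluates each sampled loss at most twice uses $O(Q\bar\theta/\gamma^2)$ gradients for every $n$. This is optimal up to a constant among all randomized algorithms, provided that $\gamma$ and $1/Q$ are below absolute constants, $n\ge Q\bar\theta^2/\gamma^2$, and the dimension is large. Both bounds extend to strong quasar-convexity, where they also match in the factor $\log(1/\epsilon)$.

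## 1 Introduction

Quasar-convexity lets gradient methods find global minimizers of non-convex functions (Hardt et al., 2018; Hinder et al., 2020). Its parameter $\gamma\in(0,1]$ can be very small, so the power of $\gamma$ in a complexity bound matters. We study this power for the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are smooth and have a common minimizer.

The iteration count of gradient descent scales as $\gamma^{-1}$, while that of SGD scales as $\gamma^{-2}$ (Guminov and Gasnikov, 2017; Gower et al., 2021). Fu, Xu and Wilson (2023) propose two stochastic methods, QASGD and QASVRG. The complexity stated for QASVRG recovers $\gamma^{-1}$ at an additive cost of $n$. They leave lower bounds as an open problem.

We show that for large $n$ the right power is determined by a property of the individual losses, which we call the *radial defect* $\theta$. Our contributions are as follows.

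- *Upper bound.* A stochastic extragradient method has complexity $O(Q\bar\theta/\gamma^2)$. For $\theta\le\gamma$ this is $O(Q/\gamma)$, with no additive $n$, variance reduction, line search or compactness assumption. Under strong quasar-convexity it then replaces the term $L/(\mu\gamma^2)$ of Fu et al. by $L/(\mu\gamma)$.
- *Lower bound.* For small $\gamma$, large condition number, large $n$ and high dimension, no randomized algorithm does better, for any $\theta$. The same theorem rules out the complexity stated for QASVRG when $\mu=0$.
- *Two examples.* SGD needs $\Omega(Q/\gamma^2)$ steps of size at most $1/L$, even when every loss is quasar-convex. QASGD, which reuses each sample for a line search, can have arbitrarily large error on two convex losses.

Section 2 gives the assumptions and earlier work. Section 3 states the matching bounds, and Section 4 states the examples. The appendices contain all proofs.

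**Notation.** Norms are Euclidean, $v_+=\max\{v,0\}$, and $L$-smooth means that the gradient is $L$-Lipschitz. We write

$$\mathsf Dg(x)=\langle\nabla g(x),x-x^*\rangle,\qquad \mathcal E_i(x)=f_i(x)-f_i(x^*),\qquad \mathcal E(x)=f(x)-f(x^*).$$

The operator $\mathsf D$ obeys the product and chain rules. For $\mu\ge0$ we set

$$Q=\frac L\mu\log\Big(1+\frac{\mu R^2}{\epsilon}\Big),\qquad \kappa_\epsilon=\frac{L}{\mu+\epsilon/R^2}.$$

Both equal $LR^2/\epsilon$ at $\mu=0$, the first by continuity. The letters $c,C$ denote positive absolute constants that may change between lines. Subscripted constants are fixed.

## 2 Background

**Definition 2.1 (Quasar-convexity).** Let $\gamma\in(0,1]$ and $\mu\ge0$. A differentiable $f$ is $\mu$-strongly $\gamma$-quasar-convex with respect to a minimizer $x^*$ if, for all $x$,

$$\mathsf Df(x)\ge\gamma\Big(\mathcal E(x)+\frac\mu2\|x-x^*\|^2\Big).\tag{2}$$

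For $\mu=0$ we say that $f$ is $\gamma$-quasar-convex.

**Assumption 2.2 (Smooth interpolation).** Every $f_i$ is $L$-smooth and is minimized at $x^*$. The average satisfies (2), and $\|x_0-x^*\|\le R$.

**Assumption 2.3 (Radial defect).** For a given $\theta\in[0,\infty]$, we have $\mathsf Df_i(x)\ge-\theta\,\mathcal E_i(x)$ for all $i$ and $x$. The value $\theta=\infty$ imposes no condition.

Thus each loss satisfies the quasar-convexity inequality with the non-positive constant $-\theta$. The case $\theta=0$ says that its sublevel sets are star-shaped about $x^*$. The case $\theta=\infty$ is the function class for which QASVRG was proposed.

An algorithm may know all parameters. A *query* chooses any pair $(i,x)$ and receives $(f_i(x),\nabla f_i(x))$. The output $\hat x$ is arbitrary, and the goal is $\mathbb E[\mathcal E(\hat x)]\le\epsilon$.

### 2.1 Examples

Realizable generalized linear models are one of the motivating examples of Fu et al. Their losses are $f_i(x)=\frac12(\sigma(a_i^\top x)-\sigma(a_i^\top x^*))^2$. For any differentiable non-decreasing link $\sigma$,

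$$\mathsf Df_i(x)=\sigma'(a_i^\top x)\,\big(\sigma(a_i^\top x)-\sigma(a_i^\top x^*)\big)\,a_i^\top(x-x^*)\ge0.$$

So $\theta=0$, even if the link has flat parts and no single loss is quasar-convex. Likewise $\theta=0$ whenever each loss is quasar-convex about $x^*$, however small its own constant is. In both cases, once Assumption 2.2 holds, our bound involves only the constant $\gamma$ of the average.

| Result | Conditions beyond Assumption 2.2 | Queries |
|---|---|---|
| SGD (Gower et al., 2021) | none | $O(Q/\gamma^2)$ |
| Hinder et al. (2020) | none | $\widetilde O(n\sqrt Q/\gamma)$ |
| QASVRG, as stated by Fu et al. | bounded iterates | $\widetilde O(n+\min\{Q/\gamma,\ n\sqrt Q/\gamma\})$ |
| Theorem 3.1 | defect $\theta$ | $O(Q\bar\theta/\gamma^2)$ |
| Theorem 3.2 | defect $\theta$, $\gamma\le c$, $n\ge Q\ge C$ | $\Omega(\min\{\sqrt{nQ}/\gamma,\ Q\bar\theta/\gamma^2\})$ |

*Table 1. Dimension-free bounds for $\mu=0$.*

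### 2.2 Prior Deterministic Results

Hinder et al. (2020) give an accelerated method based on a binary line search. For small $\gamma$ they prove a nearly matching lower bound of $\Omega(\sqrt Q/\gamma)$ full gradients for deterministic methods. Their proof uses a zero-chain, a function that discloses its coordinates one at a time (Carmon et al., 2020).

### 2.3 Prior Stochastic Results

Gower et al. (2021) analyze SGD under interpolation, and Jin (2020) does so under bounded variance. Wang and Wibisono (2023) replace the line search by random momentum parameters. Tyurin et al. (2026) report a bound for strongly quasar-convex sums with similar components. Saad et al. (2025) prove lower bounds for quasar-convex functions accessed through a noisy gradient oracle. In our model the algorithm can also choose a loss, revisit it and read its exact values.

Our lower bound borrows two ideas. Randomly rotated copies of a chain in orthogonal subspaces are used by Woodworth and Srebro (2016). Spreading each link of a chain weakly over all components, which preserves their individual smoothness, is the "dense weak hiding" of Peng et al. (2026), developed for non-convex and Polyak–Łojasiewicz sums. We need a different chain, because interpolation, (2) and a prescribed defect must all hold at every point.

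### 2.4 Motivation

An SGD step of size $\eta$ reduces the expected squared distance to $x^*$ by about $\eta\gamma\mathcal E$, and adds $\eta^2\mathbb E\|\nabla f_i\|^2$. The added term can be of order $\eta^2L\mathcal E$. This forces $\eta=O(\gamma/L)$ and produces the second power of $\gamma$.

The extragradient step of Korpelevich (1976) cancels such terms. Its same-sample version is studied by Mishchenko et al. (2020). Unequal step sizes appear in Hsieh et al. (2020) and, under a different relaxation of the Minty condition $\mathsf Df_i\ge0$, in Diakonikolas et al. (2021).

Here the extrapolated point depends on the sample, so (2) cannot be applied there. We therefore keep the unbiased gradient for progress, and add just enough of the second gradient to cancel the quadratic term. The cost of doing so is proportional to $\theta$.

## 3 Algorithm and Lower Bound

### 3.1 A Two-gradient Method

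> **Algorithm 1.** Set $\eta=\gamma/(16L\bar\theta)$. Set $\eta'=8L\eta^2$ if $\theta\le1$, and $\eta'=0$ otherwise.
>
> For $k=0,\dots,t-1$:
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. Set $y_k=x_k-\frac1{2L}\nabla f_i(x_k)$.
> 3. Set $x_{k+1}=x_k-\eta\nabla f_i(x_k)-\eta'\nabla f_i(y_k)$.
>
> Output $\hat x=x_k$, $0\le k<t$, with probability proportional to $(1-\eta\gamma\mu)^{-k}$.

For $\theta>1$ this is SGD. If the defect is at most $\gamma$, we may run the method with $\theta=\gamma$. The steps are then $\eta=1/(32L)$ and $\eta'=1/(128L)$, which do not involve $\gamma$.

### 3.2 Complexity Analysis

**Theorem 3.1 (Upper bound).** Under Assumptions 2.2 and 2.3, Algorithm 1 with $t=\lceil16\,Q\bar\theta/\gamma^2\rceil$ satisfies $\mathbb E[\mathcal E(\hat x)]\le\epsilon$. It makes at most $2t$ queries.

**Theorem 3.2 (Lower bound).** There are absolute constants $c_0,c_1,C_1>0$ with the following property. Let $\gamma\le c_0$, $\theta\in[0,\infty]$, $\mu\ge0$ and $n\ge\kappa_\epsilon\ge C_1$. Suppose that a randomized algorithm makes at most

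$$c_1\,\frac Q\gamma\,\min\Big\{\sqrt{\frac n{\kappa_\epsilon}},\ \frac{\bar\theta}{\gamma}\Big\}$$

queries. Then $\mathbb E[\mathcal E(\hat x)]>\epsilon$ on some instance satisfying Assumptions 2.2 and 2.3. The dimension depends only on the parameters, and the set $\{f\le f(x_0)\}$ lies within $22R$ of $x^*$. For $\theta=0$, every loss of the instance is itself $\gamma$-quasar-convex.

The next statement follows by substitution.

**Corollary 3.3.** Let $\gamma\le c_0$ and $\kappa_\epsilon\ge C_1$, and let the dimension be unrestricted.

1. If $n\ge\kappa_\epsilon\bar\theta^2/\gamma^2$, the randomized query complexity is
$$\Theta\Big(Q\cdot\frac{\gamma+\min\{\theta,1\}}{\gamma^2}\Big).$$
2. If $\mu=0$, $n=\lceil Q/\gamma\rceil$ and $\theta\ge\sqrt\gamma$, every algorithm needs $\Omega(Q/\gamma^{3/2})$ queries.

**Proof sketch.** The hard instance is a chain of $T$ levels, each with $m$ hidden directions. Each of $m$ losses owns one direction per level. The target of a level has coordinate $m^{-1/2}$ along each direction, and reaching it requires a constant fraction of the directions. The chain therefore costs order $mT$ queries.

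Each loss has a constant slope along its own direction in the current level. The radial derivative of the average is then of order $m^{-1/2}$, while its value is of order $T$. This gives $\gamma\approx1/(T\sqrt m)$. By smoothness, each slope persists for a constant distance past the target, which gives $\theta\approx1/T$. Hence $mT\approx\theta/\gamma^2$. Orthogonal copies supply the factor $\kappa_\epsilon$, and repetitions at shrinking scales supply the logarithm.

**Consequences for QASVRG.** For $\mu=0$, Corollary 3.6 of Fu et al. gives $\widetilde O(Q/\gamma)$ at $n=\lceil Q/\gamma\rceil$. Fixing $L,R,\epsilon$ and letting $\gamma\to0$ contradicts part 2. This remains so if $R$ is read as the radius of the initial sublevel set. Their calculation treats a batch-size parameter $p$ as a constant, although it requires $p\le\gamma/16$. Restoring this dependence turns $Q/\gamma$ into $Q/\gamma^2$.

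For $\mu>0$ and $\epsilon\le\mu R^2$, part 1 shows that their term $L/(\mu\gamma^2)$ cannot be improved on their function class when $n\ge4L/(\mu\gamma^2)$. Theorem 3.1 improves it by a factor $\gamma$ when $\theta\le\gamma$.

## 4 Two Examples

The gain in Theorem 3.1 cannot be obtained by a sharper analysis of SGD.

**Proposition 4.1.** Let $\mu=0$, $\gamma\in(0,1]$ and $Q\ge C$. There are four $\gamma$-quasar-convex losses on $\mathbb R^2$, satisfying Assumption 2.2, with the following property. Run SGD with any steps in $[0,1/L]$, each chosen before its sample is drawn. With probability at least $3/4$, all iterates $x_k$ with $k\le cQ/\gamma^2$ have error at least $2\epsilon$.

The way in which a sample is reused also matters. QASGD selects its momentum parameter by a line search with tolerance $\gamma\epsilon/2$ on the sampled loss. With unit parameters, Theorem 3.2 of Fu et al. states an expected error of $O(t^{-1/2}+\epsilon)$ after $t$ steps. This does not hold.

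**Proposition 4.2.** Fix $\epsilon>0$. For every large enough $t$ there are two convex, 1-smooth, 1-Lipschitz losses on $\mathbb R$, both minimized at $0$, on which QASGD started at $1$ has expected error at least $\sqrt\epsilon\,t^{1/4}/8$. Here QASGD is run as stated by Fu et al., with no optional guess passed to its line search.

## 5 Discussion

For large interpolating sums, the complexity is of order $Q/\gamma$ up to $\theta\approx\gamma$. It then grows linearly in $\theta$ and reaches the complexity of SGD at $\theta\approx1$. In the range of Corollary 3.3(1), neither momentum, variance reduction nor function values can improve on Algorithm 1 by more than a constant factor.

Our bounds do not match when $n$ is much smaller than $\kappa_\epsilon\bar\theta^2/\gamma^2$. The lower bound needs high dimension, and we have not optimized its constants. We also do not know the radial defect of the losses that arise in learning linear dynamical systems.

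## References

- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Diakonikolas, J., Daskalakis, C., and Jordan, M. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
- Fu, Q., Xu, D., and Wilson, A. Accelerated stochastic optimization methods under quasar-convexity. *ICML*, 2023.
- Gower, R., Sebbouh, O., and Loizou, N. SGD for structured nonconvex functions: learning rates, minibatching and interpolation. *AISTATS*, 2021.
- Guminov, S. and Gasnikov, A. Accelerated methods for α-weakly-quasi-convex problems. Preprint, 2017.
- Hardt, M., Ma, T., and Recht, B. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- Hinder, O., Sidford, A., and Sohoni, N. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
- Hsieh, Y.-G., Iutzeler, F., Malick, J., and Mertikopoulos, P. Explore aggressively, update conservatively. *NeurIPS*, 2020.
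- Jin, J. On the convergence of first order methods for quasar-convex optimization. arXiv:2010.04937, 2020.
- Korpelevich, G. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody*, 1976.
- Mishchenko, K., Kovalev, D., Shulgin, E., Richtárik, P., and Malitsky, Y. Revisiting stochastic extragradient. *AISTATS*, 2020.
- Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Saad, E. M., Lee, W.-C., and Orabona, F. New lower bounds for stochastic non-convex optimization through divergence decomposition. arXiv:2502.14060, 2025.
- Tyurin, A., Pham, Q., Khrulkov, V., and Oseledets, I. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
- Wang, J.-K. and Wibisono, A. Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*, 2023.
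- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Proof of Theorem 3.1

Here and below we use the standard fact that an $L$-smooth function $h$ satisfies

$$\|\nabla h\|^2\le2L(h-\inf h).\tag{3}$$

Write $x=x_k$, $y=y_k$, $g=\nabla f_i(x)$ and $g'=\nabla f_i(y)$. We claim that

$$\|x_{k+1}-x^*\|^2\le\|x-x^*\|^2-2\eta\,\mathsf Df_i(x)+\eta\gamma\,\mathcal E_i(x).\tag{4}$$

**Case 1: $\theta>1$.** By (3), $\eta^2\|g\|^2\le2L\eta^2\mathcal E_i(x)\le\eta\gamma\mathcal E_i(x)$, which gives (4).

**Case 2: $\theta\le1$.** Smoothness gives $\|g'-g\|\le\|g\|/2$ and $\mathcal E_i(y)\le\mathcal E_i(x)$. Hence

$$\langle g',x-x^*\rangle=\mathsf Df_i(y)+\frac{\langle g',g\rangle}{2L}\ge-\theta\mathcal E_i(x)+\frac{\|g\|^2}{4L}.$$

Since $\eta'\le\eta/2$, we also have $\|\eta g+\eta'g'\|^2\le4\eta^2\|g\|^2=\eta'\|g\|^2/(2L)$. In the expansion of $\|x_{k+1}-x^*\|^2$, the terms in $\|g\|^2$ therefore cancel. The remaining error is $2\eta'\theta\mathcal E_i(x)=16L\eta^2\theta\mathcal E_i(x)\le\eta\gamma\mathcal E_i(x)$, which gives (4).

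Let $q=1-\eta\gamma\mu$. Smoothness and (2) imply $\gamma\mu\le2L$, so $q\in[7/8,1]$. Taking expectations in (4) and applying (2) yields

$$\mathbb E\|x_{k+1}-x^*\|^2\le q\,\mathbb E\|x_k-x^*\|^2-\eta\gamma\,\mathbb E[\mathcal E(x_k)].$$

Multiply by $q^{-k-1}$ and sum to obtain

$$\mathbb E[\mathcal E(\hat x)]\le\frac{R^2}{\eta\gamma\sum_{k=1}^tq^{-k}}.$$

For $\mu=0$ the right side is $R^2/(\eta\gamma t)$. For $\mu>0$ it is $\mu R^2/(q^{-t}-1)\le\mu R^2/(e^{\eta\gamma\mu t}-1)$. Both are at most $\epsilon$, because $\eta\gamma t\ge Q/L$. ∎

## B The Hard Functions

Fix integers $m,T,J\ge1$ and put $\beta=m^{-1/2}$. No constant below depends on these integers. A bar over a function denotes its average over $i\in\{1,\dots,m\}$. We fix two $C^\infty$ functions:

- $\psi:\mathbb R\to[0,1]$ is non-decreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\phi:\mathbb R\to[0,6]$ has $0\le\phi'\le1$, with $\phi'=1$ on $[-2,2]$ and $\phi'=0$ outside $[-3,3]$.

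The operator $\mathsf D$ is always centered at the target of the space in question. It is unchanged when coordinates and target are rescaled together.

### B.1 One Stage

A *stage* has variables $z=(z_1,\dots,z_T)$. Each *level* $z_s\in\mathbb R^m$ has as its target the unit vector $e=(\beta,\dots,\beta)$. Define

$$r_s=\|z_s-e\|^2,\qquad b_s=1-(1-2r_s)_+^3,\qquad P_s=\sum_{i=1}^m(|z_{s,i}|-\beta)_+^2 .$$

Let $N=\sum_sb_s$, $N_{<s}=\sum_{s'<s}b_{s'}$ and $P=\sum_sP_s$. The part that depends on the loss is

$$V_i=\frac{N}{48T}\,\Lambda_i,\qquad \Lambda_i=\sum_sw_s\,\phi(z_{s,i}),\qquad w_s=b_s\,\psi(2-N_{<s}).$$

We record three elementary facts.

First, $\min\{1,2r_s\}\le b_s\le\min\{1,6r_s\}$. Moreover, $P_s$ is the squared distance to the box $[-\beta,\beta]^m$, which contains $e$ and has diameter 2. Hence $P_s\le r_s\le8+2P_s$, and

$$r_s/8\le b_s+P_s\le7r_s.\tag{5}$$

Second, $\mathsf Db_s=12r_s(1-2r_s)_+^2$, and $b_s\le1/2$ implies $r_s\le1/4$. Differentiating $P_s$ as well, we get

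$$\mathsf Db_s\ge0,\qquad \mathsf Db_s\ge b_s/2\ \text{ if }b_s\le1/2,\qquad \mathsf DP_s\ge2P_s.\tag{6}$$

Third, the $b_s$ with $N_{<s}<2$ sum to at most 3, and those with $N_{<s}\le1$ sum to at least $\min\{1,N\}$. Therefore

$$\min\{1,N\}\le\sum_sw_s\le3,\qquad0\le\Lambda_i\le18,\qquad0\le V_i\le N/2.\tag{7}$$

**Lemma B.1.** The functions $N$ and $P$ are $C$-smooth. The values, gradients and Hessians of $N/T$ and $V_i$ have norm at most $C$.

*Proof.* Each $b_s$ is $C^2$ and has Hessian of norm at most $C$. Different levels use disjoint variables, so $N$, $N_{<s}$ and $P$ are $C$-smooth. By (3), $\|\nabla N\|^2\le CT$, which settles $N/T$.

By the product rule it remains to treat $\Lambda_i=\sum_s\chi_sv_s$, where $\chi_s=\psi(2-N_{<s})$ and $v_s=b_s\phi(z_{s,i})$. At a given point, only levels with $N_{<s}<2$ contribute to the derivatives. All sums below run over these levels, so $\sum b_s\le3$.

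For these levels, (3) bounds $\nabla N_{<s}$ by $C$, so $\nabla\chi_s$ and $\nabla^2\chi_s$ are bounded by $C$. Each $v_s$ is non-negative and $C$-smooth with $v_s\le6b_s$, so $\|\nabla v_s\|^2\le Cb_s$. The vectors $\nabla v_s$ are mutually orthogonal. Hence $\nabla\Lambda_i=\sum v_s\nabla\chi_s+\sum\chi_s\nabla v_s$ is bounded. Finally,

$$\nabla^2\Lambda_i=\sum v_s\nabla^2\chi_s+\sum\chi_s\nabla^2v_s+X+X^\top,\qquad X=\sum\nabla\chi_s\nabla v_s^\top .$$

The first sum has norm at most $C\sum b_s$. The second is block diagonal with bounded blocks. By orthogonality, $\|X\|_F^2=\sum\|\nabla\chi_s\|^2\|\nabla v_s\|^2\le C$. ∎

**Lemma B.2.** Let $g$ be a differentiable function, possibly of further variables, with $0\le g\le1$ and $\mathsf Dg\le0$. Then $F_i=N-gV_i+P$ satisfies

$$\mathsf DF_i\ge-\frac{N}{3072\,T},\qquad \mathsf D\bar F\ge P+\frac{g\beta N}{10^4\,T}.$$

*Proof.* Put $a_s=gNw_s/(48T)$, so that $0\le a_s\le b_s/48$. Since $\mathsf DN_{<s}\ge0$, we have $\mathsf Dw_s\le\mathsf Db_s$. Using $V_i\,\mathsf Dg\le0$ and (7),

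$$\mathsf D(gV_i)\le\frac{18+6N}{48T}\,\mathsf DN+\sum_sa_s\phi'(z_{s,i})(z_{s,i}-\beta).$$

The coefficient of $\mathsf DN$ is at most $1/2$. With $I_{s,i}=\phi'(z_{s,i})(\beta-z_{s,i})$, (6) gives

$$\mathsf DF_i\ge P+\sum_s\Big(\tfrac12\mathsf Db_s+a_sI_{s,i}+P_s\Big).\tag{8}$$

*A single loss.* We have $I_{s,i}\ge-(z_{s,i}-\beta)_+\ge-\sqrt{P_s}$, so each summand in (8) is at least $-a_s^2/4$. By (7) and $N\le T$, we have $\sum_sa_s^2\le3N/(48^2T)$. This proves the first inequality.

*The average.* Let $I_s=\frac1m\sum_iI_{s,i}$. We claim that

$$I_s\ge\beta\Big(\frac{b_s}{24}-\frac32\sqrt{P_s}\Big).\tag{9}$$

By Cauchy–Schwarz, $I_s\ge-\frac1m\sum_i(z_{s,i}-\beta)_+\ge-\beta\sqrt{P_s}$. This gives (9) when $P_s>1$.

When $P_s\le1$, all $|z_{s,i}|\le2$, so $\phi'(z_{s,i})=1$. Let $\tilde z$ be the projection of $z_s$ onto the box. Then $\beta-\tilde z_i\ge(\beta-\tilde z_i)^2/(2\beta)$ and $\|\tilde z-e\|^2\ge r_s/2-P_s$. Thus

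$$I_s\ge\frac\beta2\|\tilde z-e\|^2-\beta\sqrt{P_s}\ge\beta\Big(\frac{r_s}4-\frac{P_s}2-\sqrt{P_s}\Big),$$

which implies (9).

Minimizing over $\sqrt{P_s}$ and using $a_s\beta\le b_s/48$, we obtain

$$a_sI_s+P_s\ge\frac{a_s\beta b_s}{24}-\frac9{16}a_s^2\beta^2\ge\frac{a_s\beta b_s}{48}.$$

Let $M_s=\frac12\mathsf Db_s+a_sI_s+P_s$. If $b_s\le1/2$, then $M_s\ge b_s/4\ge a_s\beta/96$ by (6). If $b_s>1/2$, then $M_s\ge a_s\beta/96$ by the last display.

If $N\le1/2$, every level is of the first kind and $\sum M_s\ge N/4$. Otherwise $\sum w_s\ge1/2$ by (7), and $\sum M_s\ge g\beta N/(96^2T)$. Averaging (8) over $i$ completes the proof. ∎

### B.2 Several Stages

Take stages $z^0,\dots,z^{J-1}$, and mark their quantities by a superscript. We use the variables $y=(2^{-j}z^j)_{j<J}\in\mathbb R^{d_0}$, where $d_0=JTm$. The target $y^*$ satisfies $T\le\|y^*\|^2\le4T/3$. Define

$$G_i(y)=\sum_{j=0}^{J-1}4^{-j}\big(N^j-g_jV_i^j+P^j\big),\qquad g_0=1,\qquad g_j=\psi\Big(2-\frac{4N^{j-1}}T\Big)\ \ (j\ge1).$$

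By Lemma B.1, the $j$-th summand is $C$-smooth in $y$. It involves only stages $j-1$ and $j$, so $G_i$ is $C$-smooth.

Put $Z=\sum_j4^{-j}(N^j+P^j)$ and $\delta=\beta/(6\cdot10^4\,T)$. We claim that

$$\tfrac18\|y-y^*\|^2\le Z\le7\|y-y^*\|^2,\qquad \tfrac12Z\le G_i\le Z,\qquad \mathsf DG_i\ge-\frac Z{3072\,T},\qquad \mathsf D\bar G\ge2\delta Z.\tag{10}$$

The first two statements follow from (5) and (7). Since $\mathsf Dg_j\le0$, Lemma B.2 gives the third. It also gives the fourth once we show that

$$\sum_j4^{-j}g_jN^j\ge\frac13\sum_j4^{-j}N^j .$$

If all $N^j\le T/4$, then all $g_j=1$ and this is clear. Otherwise let $j_0$ be the first index with $N^{j_0}>T/4$. Then $g_j=1$ for $j\le j_0$, and

$$\sum_{j>j_0}4^{-j}N^j\le4^{-j_0}\,\frac T3\le\frac43\,4^{-j_0}N^{j_0}.$$

This proves the inequality, and hence (10).

### B.3 Rotation

Let $U\in\mathbb R^{d\times d_0}$ have orthonormal columns $u_\alpha$, and put $x^*=Uy^*$. For a small $\zeta>0$ define

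$$B(y)=\sum_\alpha y_\alpha^2\,\psi\big(2-|y_\alpha|/\zeta\big),\qquad \Psi_i(y)=G_i(y)+B(y)-\|y\|^2,$$

$$H_i(x)=\|x\|^2+\Psi_i(U^\top x),\qquad \omega(x)=\psi\Big(\frac{\|x\|}{\|y^*\|}-2\Big),\qquad h_i^U=(1-\omega)H_i+32\,\omega\|x\|^2 .$$

The term $B$ cancels the contribution of small coordinates to $\|y\|^2$. The factor $\omega$ makes distant queries uninformative.

We choose $\zeta\le2^{-J}\beta/8$, independently of $U$, so that

$$B+|\mathsf DB|\le\delta Z\quad\text{everywhere.}\tag{11}$$

This is possible because the left side is at most $Cd_0\zeta$, and vanishes unless some $|y_\alpha|\le2\zeta$. In that case $|y_\alpha-y^*_\alpha|\ge2^{-J}\beta$, so $Z\ge4^{-J}\beta^2/8$ by (10).

**Lemma B.3.** Let $c_0=1/(24\cdot10^4)$. There is an absolute constant $C_0\ge1$ such that the functions $h_i=h_i^U$ have the following properties.

- (a) Each $h_i$ is $C_0$-smooth.
- (b) $h_i(x^*)=0$, $h_i(x)\ge\|x-x^*\|^2/16$ and $h_i(0)\le14\|x^*\|^2$.
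- (c) $\mathsf Dh_i\ge-h_i/T$.
- (d) $\mathsf D\bar h\ge2c_0\bar h/(T\sqrt m)$.

*Proof.* Write $y=U^\top x$ and $x_\perp=x-Uy$. Then $H_i=G_i(y)+B(y)+\|x_\perp\|^2$ and $\mathsf D\|x_\perp\|^2=2\|x_\perp\|^2$. With $\Xi=Z+\|x_\perp\|^2$, relations (10) and (11) give

$$\tfrac1{16}\|x-x^*\|^2\le\tfrac12\Xi\le H_i\le2\Xi\le14\|x-x^*\|^2,$$

$$\mathsf DH_i\ge-\frac{\Xi}{2T}\ge-\frac{H_i}T,\qquad \mathsf D\bar H\ge\delta\,\Xi\ge\frac\delta2\bar H.$$

On the support of $\omega$ we have $\|x\|\ge2\|x^*\|$. There $H_i\le32\|x\|^2$, $\mathsf D\omega\ge0$ and $\mathsf D\|x\|^2\ge\|x\|^2$. It follows that, everywhere,

$$h_i\ge H_i,\qquad \mathsf Dh_i\ge(1-\omega)\,\mathsf DH_i+32\,\omega\|x\|^2 .$$

Since $\omega(0)=\omega(x^*)=0$, this proves (b), (c) and (d).

For (a), note that $B$ is $C$-smooth uniformly in $\zeta$, so $H_i$ is $C$-smooth. The function $\omega$ varies only on the shell $2\|y^*\|\le\|x\|\le3\|y^*\|$. There its gradient and Hessian are bounded by $C/\|y^*\|$ and $C/\|y^*\|^2$. On the same shell, $32\|x\|^2-H_i$ and its gradient are bounded by $C\|y^*\|^2$ and $C\|y^*\|$. The product rule gives (a). ∎

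## C Proof of Theorem 3.2

### C.1 The Finite Sum

Take $x_0=0$, and let $K\ge1$ be an integer with $Km\le n$. Split $x\in(\mathbb R^d)^K$ into *blocks* $x^{(k)}$. Draw $U_1,\dots,U_K$ independently and uniformly among matrices with orthonormal columns. Set

$$f_{k,i}(x)=\frac{L\lambda^2}{C_0}\,h_i^{U_k}\big(x^{(k)}/\lambda\big),\qquad \lambda^2=\frac{R^2}{K\|y^*\|^2}.$$

Repeat each of these $Km$ losses $\lfloor n/(Km)\rfloor$ times. Let the remaining losses, at most half of the total, be zero.

By Lemma B.3, all losses are $L$-smooth and non-negative. They vanish at $x^*=(\lambda U_ky^*)_k$, which has norm $R$. Their defect is at most $1/T$, and

$$f(x)\ge\frac{L\|x-x^*\|^2}{32C_0K},\qquad f(0)\le\frac{14LR^2}{C_0K},\qquad \mathsf Df\ge\frac{2c_0}{T\sqrt m}\,f.\tag{12}$$

The first two bounds place $\{f\le f(0)\}$ within $\sqrt{448}\,R<22R$ of $x^*$. The first and third give (2) whenever

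$$\gamma\le\frac{c_0}{T\sqrt m},\qquad \mu\le\frac L{16C_0K}.\tag{13}$$

If in addition $m=1$, then $h_1=\bar h$. Every loss is then $\gamma$-quasar-convex, and the defect is zero.

### C.2 What Queries Reveal

**Lemma C.1.** Let $d$ be large enough in terms of $K,J,T,m$. For any randomized algorithm with $M\le KJTm/32$ queries, there are $U_1,\dots,U_K$ such that

$$\mathbb E[f(\hat x)]\ge\frac{4^{-J}LR^2}{192\,C_0K}.$$

*Proof.* By averaging, it suffices to prove the bound for a deterministic algorithm and random $U_k$. Queries to zero losses carry no information. Within a block we measure points in units of $\lambda$.

*Revealing columns.* Initially all columns are hidden. A level is *open* if all its columns have been revealed, and *closed* otherwise. Stage $j$ is *active* if $j=0$, or if stage $j-1$ has more than $T/2$ open levels. At a query to $f_{k,i}$ we do two things in block $k$.

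1. In each active stage, reveal column $i$ of the first two closed levels, or of all closed levels if there are fewer than two.
2. Reveal all columns of every level that now has at least $m/4$ revealed columns.

Between queries, a closed level therefore has more than $3m/4$ hidden columns.

*Locality.* Consider the open set of $y$ with $|y_\alpha|<\zeta$ for every column $\alpha$ that is hidden before the query. On this set the hidden coordinates satisfy $|z^j_{s,i'}|<\beta/8$. So every closed level has

$$r_s>\tfrac34\big(\tfrac78\big)^2>\tfrac12,\qquad\text{and hence}\qquad b_s=1.\tag{14}$$

An inactive stage then has $N^{j-1}\ge T/2$ and $g_j=0$. In an active stage, every level after the second closed one has $w_s=0$. Hidden coordinates contribute nothing to $P^j$ or to $B(y)-\|y\|^2$. Thus, on this open set, $\Psi_i$ depends only on coordinates whose columns are revealed after steps 1 and 2.

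Call a point $x$ in a block *typical* if $\|x\|\ge3\|y^*\|$, or if $|\langle u_\alpha,x\rangle|<\zeta$ for all columns of the block that are hidden when $x$ is chosen. In the first case, $h_i^U$ has the value and gradient of $32\|x\|^2$. In both cases, the answer to a query at $x$ is unchanged if the columns still hidden after steps 1 and 2 are replaced by zero in the formula for $h_i^U$.

*A surrogate run.* Run the algorithm against the oracle that always makes this replacement. Its queries, its output and the choice of columns to reveal next are functions of the columns already revealed. Conditionally on the past, each hidden column is therefore uniform on the unit sphere of a subspace of dimension at least $d-d_0$.

For $\|x\|<3\|y^*\|$, Chebyshev's inequality gives

$$\Pr\big(|\langle u_\alpha,x\rangle|\ge\zeta\mid\text{past}\big)\le\frac{12T}{(d-d_0)\zeta^2}.$$

Take $d\ge d_0+24Td_0(KJTm+K)/\zeta^2$. By a union bound, with probability at least $1/2$ all queried points and all $K$ blocks of the output are typical. On this event, induction over the queries shows that the true run equals the surrogate run.

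*Counting.* Nothing is revealed in a stage before it becomes active. Afterwards, step 1 reveals at most two of its columns per query. Opening more than $T/2$ of its levels thus takes more than $Tm/16$ further queries to the block. Doing so in the last stage takes more than $JTm/16$ queries to the block in total.

At least $K/2$ blocks receive at most $JTm/16$ queries. Each of them has at least $T/2$ closed levels in its last stage. By (14), a typical output in such a block has squared distance at least

$$4^{1-J}\cdot\frac T2\cdot\frac12\ge\frac34\,4^{-J}\|y^*\|^2$$

from its target. This also holds if its norm is at least $3\|y^*\|$. Hence $\|\hat x-x^*\|^2\ge\frac38\,4^{-J}R^2$ with probability at least $1/2$. The lemma now follows from (12). ∎

### C.3 Choice of Parameters

Let $C_1=1000\,C_0$ and $\rho=\min\{\sqrt{n/\kappa_\epsilon},\ \bar\theta/\gamma\}\ge1$. Choose

$$K=\Big\lfloor\frac{\kappa_\epsilon}{C_1}\Big\rfloor,\qquad J=1+\Big\lfloor\log_4\Big(1+\frac{\mu R^2}\epsilon\Big)\Big\rfloor,\qquad m=\max\Big\{1,\Big\lfloor\frac{c_0^2\rho^2}{16}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac{c_0}{\gamma\sqrt m}\Big\rfloor .$$

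*Admissibility.* We have $K\ge1$ and $Km\le\kappa_\epsilon\rho^2\le n$. Also $\gamma\sqrt m\le\max\{\gamma,\ c_0\bar\theta/4\}\le c_0$. Hence $T\ge1$ and $T\ge c_0/(2\gamma\sqrt m)$. Both conditions in (13) hold.

*Defect.* If $m=1$, the defect is zero. This includes the case $\theta=0$, where $\rho=1$. If $m>1$, then $\bar\theta/\gamma\ge\rho\ge2$, so $\theta\ge\bar\theta/2$. In that case

$$\frac1T\le\frac{2\gamma\sqrt m}{c_0}\le\frac{\gamma\rho}2\le\theta .$$

*Error.* Since $L/K\ge C_1(\mu+\epsilon/R^2)$, the bound in Lemma C.1 exceeds $4^{1-J}(\mu R^2+\epsilon)\ge\epsilon$.

*Number of queries.* With $v=\mu R^2/\epsilon$, we have $Q=\kappa_\epsilon\frac{1+v}{v}\log(1+v)\le\kappa_\epsilon(1+\log(1+v))$, read by continuity at $v=0$. So $KJ\ge cQ$. Also $Tm\ge c_0\sqrt m/(2\gamma)\ge c\rho/\gamma$. Therefore $KJTm/32\ge c_1Q\rho/\gamma$ for an absolute constant $c_1>0$. ∎

## D Proofs for Section 4

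### D.1 Proof of Proposition 4.1

Rescale so that $L=R=1$ and $\epsilon=1/Q\le1/8$. In polar coordinates $(r,\varphi)$, define

$$f_i=2\epsilon\,\psi(4r-1)\,r^\gamma\big(2+\sin(\nu\varphi+i\pi/2)\big),\qquad i=1,\dots,4.$$

These functions are non-negative and vanish near $x^*=0$. They satisfy $\mathsf Df_i=r\,\partial_rf_i\ge\gamma f_i$. For an integer $\nu\ge1$, their Hessians are bounded by $C\epsilon\nu^2$ uniformly in $\gamma$. So they are 1-smooth for $\nu=\lfloor c/\sqrt\epsilon\rfloor$, which is at least 1 when $Q$ is large.

Start at $r=1$. For $r\ge1/2$ we have $f=4\epsilon r^\gamma\ge2\epsilon$ and $\mathsf Df_i\le6\gamma\epsilon r^\gamma$. A step of size $\eta\le1$ leads to a radius $r'$ with

$$r'^2=r^2-2\eta\,\mathsf Df_i+\eta^2\|\nabla f_i\|^2 .$$

If $r>2$, then $r'\ge1$. Now let $1/2\le r\le2$. For two of the four indices, the tangential derivative gives $\|\nabla f_i\|^2\ge b:=\epsilon^2\nu^2/2\ge c\epsilon$. Let $\xi$ be the indicator that one of these two is drawn, and put $a=24\gamma\epsilon$. Then $r'^2\ge r^2+\Delta$, where

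$$\Delta=-a\eta+\xi\min\{b\eta^2,\,2a\eta\},\qquad|\Delta|\le a,\qquad\mathbb E[\Delta\mid\text{past}]\ge-\frac{a^2}{2b}.$$

The function $Y(v)=(1-v)_+^2$ is non-increasing and 2-smooth, with $Y'\ge-2$ on $[0,\infty)$. Whenever $r\ge1/2$, we therefore have

$$\mathbb E[Y(r'^2)\mid\text{past}]\le Y(r^2)+a^2/b+a^2\le Y(r^2)+C\gamma^2\epsilon .$$

Initially $Y=0$, while $Y>1/2$ once $r<1/2$. Stopping at that time shows that it occurs within $k$ steps with probability at most $2Ck\gamma^2\epsilon$. This is at most $1/4$ for $k\le cQ/\gamma^2$. ∎

### D.2 Proof of Proposition 4.2

With Euclidean geometry, $L=\sigma=\gamma=1$ and initial distance 1, QASGD starts from $y_0=z_0=1$ and iterates

$$y_{k+1}=\tau_ky_k+(1-\tau_k)z_k,\qquad z_{k+1}=z_k-\eta(2k+3)f_i'(y_{k+1}),\qquad \eta=\sqrt2\,(t+1)^{-3/2}.$$

Its line search returns $\tau_k=1$ if $f_i'(y_k)(y_k-z_k)\le\epsilon/2$. If this test fails and $f_i(z_k)\le f_i(y_k)$, it returns $\tau_k=0$. The output is $y_t$.

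Let $H(x)=\int_0^x\min\{v_+,1\}\,dv$ and $S_k=\eta k(k+2)$. Define

$$f_1(x)=\lambda H(x),\qquad f_2(x)=\lambda H(x)+H(-x),\qquad \lambda^2=\frac{\epsilon}{2S_{t-2}}.$$

Since $S_{t-2}\sim\sqrt{2t}$, we have $\lambda\le1$ for large $t$. Both losses then have the stated properties, and both have derivative $\lambda$ at $1$.

As long as $y_k$ has stayed at $1$, we have $z_k=1-\lambda S_k$, and the first test reads $\lambda^2S_k\le\epsilon/2$. It succeeds for $k\le t-2$ and fails for $k=t-1$.

With probability $1/2$ the last sample is the non-decreasing loss $f_1$. The line search then returns $0$, and $y_t=1-\lambda S_{t-1}$. Using $H(v)\ge v-1/2$, we conclude that

$$\mathbb E[f(y_t)]\ge\frac14\Big(\sqrt{\epsilon S_{t-1}/2}-\frac32\Big)\ge\frac{\sqrt\epsilon\,t^{1/4}}8$$

for all large $t$. ∎
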